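\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\eps{\varepsilon}
\def\cA{\mathcal{A}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}

\begin{document}

\title{Terminating Laplace's Continued Fraction\\ with Algebraic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many bounds for Gaussian tail probabilities arise by replacing the $k$-th denominator of Laplace's continued fraction with an algebraic function. Suppose that its defining equation has fixed total degree $n$ and fixed degree $d$ in the function. We prove lower bounds for the uniform relative error as $k\to\infty$. For $d=1$ the optimal order is $k^{-2n}$, and for $d=2$ it is $k^{-2(n+\lfloor n/2\rfloor+\lfloor n/4\rfloor)}$. In particular, the order $k^{-3}$ of D\"umbgen's square root bounds improves to $k^{-6}$ with an explicit formula of the same degrees, and no further. For $d\ge3$ the exponent is at most $7(d+1)n/6$. This is sharp up to an additive $d^3$ if $n\ge d^2$ and one may switch to a classical bound away from the origin.
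\end{abstract}

\section{Introduction}

Let $\phi$ and $\Phi$ be the density and the distribution function of the standard Gaussian law. For a function $g:[0,\infty)\to(0,\infty)$, called a \emph{termination}, put $h_0[g]:=g$ and
\[
 h_k[g](x) \ := \ x+\cfrac{1}{x+\cfrac{2}{\ddots\ x+\cfrac{k}{g(x)}}}\,,\qquad k\ge1 .
\]
Laplace's (1805) continued fraction suggests approximating $\Phi(-x)$ by $\phi(x)/h_k[g](x)$. We are interested in the relative errors
\[
 \rho_k(g,x) \ := \ \frac{\phi(x)}{h_k[g](x)\,\Phi(-x)}-1,
 \qquad \rho_k(g) \ := \ \sup_{x\ge0}\,|\rho_k(g,x)| .
\]

The ordinary convergents correspond to $g(x)=x$ and break down at the origin. Shenton (1954) and Kouba (2006) obtained bounds on all of $[0,\infty)$ from the terminations
\begin{equation}\label{Shenton}
 g_{k,j}(x) \ := \ x/2+\sqrt{k+j/2+x^2/4},\qquad j=1,2,
\end{equation}
and Lee (1992) studied rational modifications. D\"umbgen (2010, revised 2026) treated general terminations by means of a Riccati inequality. With $c_0^*:=2/\pi$, $c_k^*:=k^2/c_{k-1}^*$ and $\theta_k:=c_k^*-k-1/2$, his best choice is
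\begin{equation}\label{Duembgen}
 \widetilde g_k(x) \ := \ (1/2+\theta_k)\,x+\sqrt{c_k^*+(1/2-\theta_k)^2x^2} .
\end{equation}
It gives upper bounds for even $k$ and lower bounds for odd $k$, and his error estimate is $\rho_k(\widetilde g_k)=O(k^{-2})$. The case $k=0$ goes back to Boyd (1959), and Gasull and Utzet (2014) compared square root bounds systematically at this depth. Avram (2013) examined exponential terminations numerically and asked for optimal modifications of Laplace's fraction.

The termination without any error is a ratio of parabolic cylinder functions. Segura (2021, 2024) bounded this ratio by algebraic functions, among them the root of a cubic, with relative accuracy of order $k^{-2}$. Arbitrarily high powers of $1/k$ are available from its Liouville--Green expansion (Olver 1974), at the price of ever longer formulae. For the acceleration of continued fractions at a fixed argument we refer to Lorentzen and Waadeland (1992).

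We ask how small $\rho_k(g)$ can be for terminations of a given complexity. We know of no earlier lower bound for this problem. For $1\le d\le n$, say that $g$ is of \emph{type $(n,d)$} on an interval if $P(x,g(x))=0$ there for some real polynomial $P\ne0$ of total degree at most $n$ and of degree at most $d$ in its second argument. The interval is $[0,\infty)$ unless stated otherwise. Up to a constant factor, $P$ has
\[
 N(n,d) \ := \ (d+1)n-d(d-1)/2
\]
free coefficients, and these may depend on $k$ in any way. The terminations \eqref{Shenton} and \eqref{Duembgen} are of type $(2,2)$. Let $E(n,d)$ be the largest \emph{even} integer not exceeding
\[
 E^o(n,d) \ := \ \begin{cases}
  2n & \text{if } d=1,\\
  2n+3\lfloor n/2\rfloor & \text{if } d=2,\\
  7(d+1)n/6 & \text{if } d\ge3 .
 \end{cases}
\]
Thus $E(n,2)=2(n+\lfloor n/2\rfloor+\lfloor n/4\rfloor)$. Our main result is that for some $c(n,d)>0$ and all large $k$,
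\begin{equation}\label{main}
 \rho_k(g) \ \ge \ c(n,d)\,k^{-E(n,d)}\quad\text{for every $g$ of type $(n,d)$} .
\end{equation}
For $d=1$ and $d=2$, this order is attained by genuine upper and lower bounds for $\Phi(-x)$. Note that $E(n,1)=N(n,1)$, whereas
\[
 \lim_{n\to\infty}\frac{E(n,d)}{N(n,d)} \ = \ \frac76\quad\text{for every fixed } d\ge2 .
\]
So each free coefficient of a rational termination is worth one factor $k^{-1}$. A single square root raises this to $k^{-7/6}$ in the limit of many coefficients, and no fixed higher degree $d$ raises it further.

Section~\ref{sec:first} contains two tools and an explicit example. It shows that $\rho_k(\widetilde g_k)$ has exact order $k^{-3}$, and that a similar formula, valid for all $k\ge0$, has the optimal order $k^{-6}$. Section~\ref{sec:lower} proves \eqref{main}. Section~\ref{sec:upper} provides the matching constructions for $d\le2$, and a nearly matching one, consisting of two pieces, for $d\ge3$.

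\section{Two Tools and an Example}\label{sec:first}

\subsection{The effect of the termination}

Put $I_k(x):=\int_0^\infty r^ke^{-xr-r^2/2}\,dr$ and $g_k^*:=x+I_{k+1}/I_k$. Integration by parts gives $g_0^*(x)=\phi(x)/\Phi(-x)$ and $g_{k-1}^*=x+k/g_k^*$. Hence $\rho_k(g_k^*)=0$ and $g_k^*(0)^2=c_k^*$. Since $I_k'=-I_{k+1}$, the function
\[
 G \ := \ g^2-xg-k-g'
\]
vanishes for $g=g_k^*$. We shall use D\"umbgen's two recipes in the following form, for differentiable terminations $g$ bounded away from zero.
\begin{itemize}
\item[(R1)] If $G>0$ on $(0,\infty)$, then $g>g_k^*$ on $[0,\infty)$. If $G<0$ on $(0,\infty)$, then $g<g_k^*$ on $[0,\infty)$.
\item[(R2)] If $g(0)=g_k^*(0)$, and if $G>0$ on $(0,x_o)$ and $G<0$ on $(x_o,\infty)$ for some $x_o>0$, then $g<g_k^*$ on $(0,\infty)$.
\end{itemize}
They hold because $\phi(x)/h_k[g](x)-\Phi(-x)$ vanishes at infinity and its derivative has the sign of $(-1)^kG$. In particular, (R1) gives Shenton's inequalities $g_{k,1}<g_k^*<g_{k,2}$.

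\paragraph{Scaling.} Throughout the paper,
\[
 a:=k+\tfrac12,\quad \eps:=\frac1{2k+1},\quad t:=\sqrt a\,x,\quad y:=\eps t,\quad q:=1+y^2,\quad s:=\sqrt q .
\]
We write terminations as $g(x)=\sqrt a\,(y+u(y))$. This substitution preserves the type, and
\begin{equation}\label{Riccati}
 G/a \ = \ u^2-q-\eps\,\partial_yu .
\end{equation}
The function $g_{k,1}$ corresponds to $u=s$, and $g_k^*$ corresponds to a function $u^*$ with $s<u^*<\sqrt{q+\eps}$. Constants $C$ and those implied by $O(\cdot)$ do not depend on $k$ or $x$.

\begin{Lemma}\label{lem:weight}
Let $w_k(x):=\prod_{j=0}^{k-1}\bigl(1-x/g_j^*(x)\bigr)$. For every termination $g$ and $x\ge0$,
\[
 \rho_k(g,x) \ = \ (-1)^k\,w_k(x)\,\frac{g_k^*(x)-g(x)}{\bar g(x)}
\]
with some number $\bar g(x)$ between $g(x)$ and $g_k^*(x)$. Moreover, $0<w_k\le(1+2y)^{-k}$, and $w_k\to e^{-2t}$ as $k\to\infty$, uniformly for bounded $t$. For each integer $L\ge1$, $(1+t)^Lw_k$ is bounded uniformly in $x\ge0$ and $k\ge L$.
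\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:weight}]
Fix $x$, and write $g$ and $g^*$ for $g(x)$ and $g_k^*(x)$. The continued fraction is a function $h(g)=(A_1+A_2g)/(A_3+A_4g)$ with $A_i\ge0$. Direct calculation gives
\[
 \frac{h(g^*)}{h(g)}-1 \ = \ \frac{g^*h'(g^*)}{h(g^*)}\cdot\frac{g^*-g}{\bar g},
 \qquad \bar g:=\frac{A_1g^*+A_2g^*g}{A_1+A_2g^*},
\]
and $\bar g$ is a convex combination of $g^*$ and $g$. The derivative of $\log(x+j/\gamma)$ with respect to $\log\gamma$ at $\gamma=g_j^*$ is $-(1-x/g_{j-1}^*)$. By the chain rule, $g^*h'(g^*)/h(g^*)=(-1)^kw_k$.

Shenton's inequalities imply that $\max\{x,\sqrt{j+1/2}\}<g_j^*<x+\sqrt{j+1}$. Thus each factor of $w_k$ is positive and at most $(1+x/\sqrt a)^{-1}=(1+2y)^{-1}$. They also imply that $\max_jx/g_j^*\to0$ and $\sum_{j<k}x/g_j^*\to2t$, uniformly for bounded $t$. Finally, $(1+2y)^k\ge(1+t/(2k))^k\ge(1+t/(2L))^L$ for $k\ge L$.
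\end{proof}

\subsection{Expanding the exact termination}

Let $\cA:=\R[y,s,1/s]$, a ring of analytic functions of $y\in\R$. For integers $m,n$, let $L(m,n)\subset\cA$ be the linear span of
\[
 s^i\quad(-m\le i\le n)\qquad\text{and}\qquad ys^i\quad(-m\le i<n).
\]
Its members are $O(s^n)$ on $[0,\infty)$. From $y^2=s^2-1$ and $s'=y/s$ we get
\[
 L(m_1,n_1)\,L(m_2,n_2)\subset L(m_1+m_2,n_1+n_2),\qquad \partial_yL(m,n)\subset L(m+2,n-1).
\]
A second basis of $L(m,n)$ is
\begin{equation}\label{basis}
 s^{-m}(s-1)^i\quad(0\le i\le m+n),\qquad ys^{-m}(s-1)^i\quad(0\le i<m+n).
\end{equation}
The orders of vanishing of these functions at $y=0$ are $0,1,\dots,2(m+n)$, each occurring once.

The Liouville--Green series $U=\sum_{j\ge0}\eps^ju_j\in\cA[[\eps]]$ is the formal solution of $\eps\,\partial_yU=U^2-q$ given by
\[
 u_0=s,\qquad 2s\,u_j=u_{j-1}'-\sum_{i=1}^{j-1}u_iu_{j-i}.
\]
By induction,
\begin{equation}\label{uj}
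 u_j\in L(3j-1,\,1-2j)\qquad\text{and}\qquad u_j(-y)=(-1)^ju_j(y).
\end{equation}
The next fact is classical, but (R1) gives a very short proof.

\begin{Lemma}\label{lem:WKB}
For each $J\ge1$, $u^*=\sum_{j<J}\eps^ju_j+O(\eps^J)$ as $k\to\infty$, uniformly in $y\ge0$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:WKB}]
Call the sum $U_J$. By \eqref{uj}, all $u_j'$ and all $u_j$ with $j\ge1$ are bounded. Hence $|U_J^2-q-\eps U_J'|<C\eps^J$ for some $C$. Replacing $U_J$ with $U_J\pm C\eps^J$ changes \eqref{Riccati} by $\pm C\eps^J(2U_J\pm C\eps^J)$, and the last factor exceeds $1$ for large $k$. Now (R1) yields $|u^*-U_J|<C\eps^J$.
\end{proof}

By Taylor expansion at $y=0$ we regard $\cA[[\eps]]$ as a subring of $\R[[\eps,y]]$. The \emph{order} of a series is the least total degree in $(\eps,y)$ of its terms. For a polynomial $P$ in $\eps,y,u$, Lemma~\ref{lem:WKB} and Taylor's formula show that
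\begin{equation}\label{inner}
 P(u^*) \ = \ \bigl(\text{terms of $P(U)$ of total degree}<J\bigr)+O\bigl((\eps+y)^J\bigr)\quad\text{for }0\le y\le1.
\end{equation}
By \eqref{uj}, $U$ is invariant under $(\eps,y)\mapsto(-\eps,-y)$. Substituting $y=\eps t$, we thus obtain $U=1+\sum_{j\ge1}\eps^{2j}p_j(t)$ with polynomials $p_j$ of degree at most $2j$. The equation
\begin{equation}\label{Riccati.t}
 \partial_tU \ = \ U^2-1-\eps^2t^2
\end{equation}
gives $2p_1-p_1'=t^2$, $2p_2-p_2'=-p_1^2$ and $2p_3-p_3'=-2p_1p_2$. With dots for lower powers of $t$,
\begin{equation}\label{pj}
 p_1=\frac{t^2}2+\frac t2+\frac14,\qquad p_2=-\frac{t^4}8-\frac{t^3}2+\cdots,\qquad p_3=\frac{t^6}{16}+\frac{t^5}2+\cdots.
\end{equation}

\subsection{An explicit termination with error of order $k^{-6}$}

Allowing a linear term under the square root in \eqref{Duembgen}, and giving up the condition $g(x)/x\to1$ at infinity, one can match $g_k^*$ and three of its derivatives at the origin.

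\begin{Theorem}\label{thm:explicit}
Let $\sigma_k:=(1/4-2c_k^*\theta_k-\theta_k^2)/(3\theta_k)$ and
\[
 \widehat g_k(x) \ := \ (1/2+\theta_k-\sigma_k)\,x+\sqrt{\bigl(\sqrt{c_k^*}+\sigma_kx\bigr)^2+2c_k^*\theta_kx^2}.
\]
For all $k\ge0$ and $x>0$, the number $\phi(x)/h_k[\widehat g_k](x)$ is larger than $\Phi(-x)$ if $k$ is even and smaller if $k$ is odd. As $k\to\infty$,
\begin{align*}
 (2k+1)^6\rho_k(\widehat g_k) \ &\to \ \max_{t\ge0}\,(t^4+t^5/8)\,e^{-2t} \ \approx \ 0.368,\\
 (2k+1)^3\rho_k(\widetilde g_k) \ &\to \ e^{-2}/2 \ \approx \ 0.068 .
\end{align*}
\end{Theorem}

Both $\widehat g_k$ and $\widetilde g_k$ lie below $g_k^*$, so their pointwise maximum yields a bound, too. Taking $k=0$ and replacing $\sigma_0$ with $0$, one recovers the function $W_{3,0}$ of Gasull and Utzet (2014).

\begin{proof}[\bf Proof of Theorem~\ref{thm:explicit}]
We write $c,\theta,\sigma$ for $c_k^*,\theta_k,\sigma_k$ and show first that
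\begin{equation}\label{constants}
 0<\theta<\sigma\qquad\text{and}\qquad c\,(2\theta-\sigma)>2\sigma^2 .
\end{equation}
To four decimals, $(c,\theta,\sigma)$ equals $(0.6366,0.1366,0.1400)$ for $k=0$ and $(1.5708,0.0708,0.1063)$ for $k=1$, which settles these cases. For the others we use Brouncker's continued fraction (see Khrushchev 2008),
\[
 4\,\frac{\Gamma((z+3)/4)^2}{\Gamma((z+1)/4)^2} \ = \ z+\cfrac{1^2}{2z+\cfrac{3^2}{2z+\cfrac{5^2}{2z+\cdots}}}\,,\qquad z>0 .
\]
For $z=2k+1$ the left-hand side is $2c$. Hence $2\theta=1/v_1$, where $v_j=4a+(2j+1)^2/v_{j+1}>4a$. It follows that $1/4-2a\theta=9/(4v_1v_2)$, so
\begin{equation}\label{ratio}
 \sigma/\theta \ = \ 3v_1/v_2-1 .
\end{equation}
If $k\ge2$, then $v_2<5a$ and $v_3<6a$. Thus $\sigma/\theta>7/5$ and
\[
 2-\frac\sigma\theta \ = \ \frac3{v_2}\Bigl(\frac{25}{v_3}-\frac9{v_2}\Bigr) \ > \ \frac3{5a}\Bigl(\frac{25}{6a}-\frac9{4a}\Bigr) \ > \ \frac1{a^2}.
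\]
Since $c>a$ and $0<\theta<1/(8a)$, we get $c(2\theta-\sigma)>\theta/a>8\theta^2>2\sigma^2$. This proves \eqref{constants}.

\emph{The sign of the error.} Let $\gamma:=\sqrt c$, $\alpha:=\sigma^2+2c\theta$, $\beta:=\sigma-\theta$ and $\eta:=5\theta-2\sigma$. All of them are positive by \eqref{constants}. Then $\widehat g_k=x/2-\beta x+\sqrt R$ with $R:=c+2\gamma\sigma x+\alpha x^2$. Using $1/4=2c\theta+\theta^2+3\theta\sigma$, we find that $G=\sigma\,(S-T/\sqrt R)$, where
\[
 S:=1+2\gamma x-\eta x^2,\qquad T:=\gamma+(2c+\sigma)x+4\beta\gamma x^2+2(\alpha\beta/\sigma)x^3 .
\]
Multiplying out gives $S^2R-T^2=m_3x^3+m_4x^4+m_5x^5+m_6x^6$ with
\begin{align*}
 m_3 \ &= \ (4\gamma\theta/\sigma)\bigl(c(2\theta-\sigma)-2\sigma^2\bigr) \ > \ 0,\\
 m_5 \ &= \ -2\gamma\eta\,(4\sigma^2+4c\theta-5\sigma\theta)-16\alpha\beta^2\gamma/\sigma \ < \ 0 .
\end{align*}
The last inequality uses $\theta<\sigma<2\theta<2c$. By Descartes' rule of signs, $G$ has at most two positive zeros, counted with multiplicity. But $G>0$ for small $x>0$, and $G\to-\infty$ as $x\to\infty$. So there is exactly one, and (R2) gives $\widehat g_k<g_k^*$ on $(0,\infty)$. The first assertion now follows from Lemma~\ref{lem:weight}.

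\emph{The size of the error.} In scaled form, $\widehat g_k$ becomes $\widehat u=(R/a)^{1/2}-bt$, where $b:=\beta/a$. From $2\theta=1/v_1$ and \eqref{ratio}, both $\theta/a$ and $b$ are $\eps^2/2+O(\eps^4)$. By \eqref{Riccati.t},
\[
 (U+bt)^2 \ = \ 1+(\eps^2+b^2)t^2+\partial_tU+2btU .
\]
By \eqref{pj}, $p_3'+tp_2=t^5/4+2t^4+\cdots$. Hence \eqref{inner} yields, for $y\le1$,
\[
 (u^*+bt)^2-R/a \ = \ \pi_k(t)+\eps^6(2t^4+t^5/4)+O\bigl((\eps+y)^8\bigr),
\]
where the cubic polynomial $\pi_k$ collects the terms of degree at most $3$ in $t$. This expansion may be differentiated three times at $t=0$, with errors $O(\eps^8)$, because \eqref{Riccati.t} expresses the derivatives of $u^*$ and of $U$ by the same polynomials. The left-hand side vanishes to fourth order at $t=0$, since $\widehat g_k(0)=g_k^*(0)$ and $G$ has a triple zero there. So the coefficients of $\pi_k$ are $O(\eps^8)$. Dividing by $u^*+bt+(R/a)^{1/2}$, which is at least $2$ and equals $2+O((\eps+y)^2)$, we obtain
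\[
 u^*-\widehat u \ = \ \eps^6(t^4+t^5/8)+O\bigl((\eps+y)^8\bigr)\quad\text{for } y\le1 .
\]
The scaled form of $\widetilde g_k$ is $\widetilde u=(\theta/a)t+\sqrt{1+\theta/a+(1-2\theta)^2y^2}$, and $(1-2\theta)^2=1-\eps+O(\eps^2)$. Comparison with $1+\eps^2p_1$ gives
\[
 u^*-\widetilde u \ = \ \eps^3t^2/2+O\bigl((\eps+y)^4\bigr)\quad\text{for } y\le1 .
\]
For $y\ge1$, both terminations lie between $g_k^*/2$ and $g_k^*$, so their relative errors are at most $3^{-k}$ in modulus. For $y\le1$, the number $\bar g$ in Lemma~\ref{lem:weight} is at least $\sqrt a$ and equals $\sqrt a\,(1+O(\eps+y))$. Since $\eps+y=\eps(1+t)$, the two limits follow from the properties of $w_k$ listed there.
\end{proof}

\section{Algebraic Terminations and General Lower Bounds}\label{sec:lower}

The lower bound \eqref{main} involves only a short interval at the origin. It requires neither continuity of $g$ nor a fixed sign of the error.

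\begin{Theorem}\label{thm:lower}
Let $1\le d\le n$. There are constants $c>0$ and $k_o$, depending only on $n$ and $d$, such that
\[
 \sup_{0\le x\le k^{-1/2}}|\rho_k(g,x)| \ \ge \ c\,k^{-E(n,d)}
\]
for all $k\ge k_o$ and all terminations $g$ which are of type $(n,d)$ on $[0,k^{-1/2}]$.
\end{Theorem}

Since $E(2,2)=6$, the order in Theorem~\ref{thm:explicit} is optimal for type $(2,2)$.

To prove Theorem~\ref{thm:lower} we bound the order of $P(U)$ for polynomials $P$. Although the error is measured near $y=0$, the obstruction comes from the complex zeros $y=\pm\mathrm i$ of $q$, where the Riccati equation degenerates to that of the Airy functions. Our tool is a Wronskian, as in the zero estimates of Siegel and Shidlovskii (see Shidlovskii 1989). Pellarin (2019) uses a Wronskian of a symmetric power in a similar way for quasi-modular forms, with weights in the same proportions as ours.

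\subsection{A zero estimate}

In formal identities, $O(\eps)$ stands for a multiple of $\eps$. Let $\cP(n,d)$ be the set of polynomials in $(y,u)$ with coefficients in $\R[[\eps]]$, of total degree at most $n$ and degree at most $d$ in $u$. This is a free $\R[[\eps]]$-module of rank $N(n,d)+1$. We write $P_0$ for the value of $P$ at $\eps=0$, and call $P$ \emph{reduced} if $P_0\ne0$.

\paragraph{Weights.} Each $P\in\cP(n,d)$ has a unique expansion in the monomials
\[
 \eps^l\,y^b\,q^i\,u^j\qquad\text{with } b\in\{0,1\},\quad b+2i+j\le n,\quad j\le d .
\]
We give this monomial the weight $3l+2i+j$, and denote by $\nu=\nu(P)$ the least weight occurring in $P\ne0$. If $P$ is reduced, then $\nu\le n$.

\paragraph{Coordinates.} The substitution $s\mapsto-s$ defines an automorphism $f\mapsto\bar f$ of $\cA[[\eps]]$ which fixes $y$ and $\eps$ and commutes with $\partial_y$. So $\bar U$ solves the same Riccati equation as $U$. The difference $U-\bar U=2s+O(\eps)$ is invertible, whence $1$ and $u$ are linear combinations of $u-U$ and $u-\bar U$. Consequently,
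\[
 B_j \ := \ (u-U)^j(u-\bar U)^{d-j},\qquad 0\le j\le d,
\]
is a basis over $\cA[[\eps]]$ of the polynomials in $u$ of degree at most $d$.

\begin{Lemma}\label{lem:Wronskian}
Let $0\ne P=\sum_{j=0}^db_jB_j\in\cP(n,d)$. Then no $b_j$ is zero. Write $b_j=\eps^{\mu_j}(f_j+O(\eps))$ with $0\ne f_j\in\cA$, and let $z_j$ be the order of vanishing of $f_j$ at $y=0$. Then $\mu_j=\mu_{d-j}$, and
\begin{equation}\label{sums}
 3\sum_{j=0}^d\mu_j\le(d+1)\,\nu,\qquad \sum_{j=0}^dz_j\le(d+1)\,n .
\end{equation}
Moreover, $P(U)=\eps^{\mu_0}(F+O(\eps))$ with $F=(2s)^df_0\in L(3\mu_0-\nu,n)$, and
\begin{equation}\label{z0}
 z_0 \ \le \ 6\mu_0+2(n-\nu).
\end{equation}
\end{Lemma}

\begin{Lemma}\label{lem:order}
If $P\in\cP(n,d)$ is reduced, then the order of $P(U)$ is at most $E^o(n,d)$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:Wronskian}]
The operator
\[
 D \ := \ \eps\,\partial_y+(u^2-q)\,\partial_u-d\,u
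\]
maps $\cP(n,d)$ into $\cP(n+1,d)$. Let $W\in\R[[\eps]][y]$ be the determinant whose entry $(i,j)$, $0\le i,j\le d$, is the coefficient of $u^j$ in $D^iP$. This entry has degree at most $n+i-j$ in $y$, so $W$ has degree at most $(d+1)n$. We evaluate $W$ in two ways.

\emph{Near a zero of $q$.} With new variables $\lambda,\zeta,v$, substitute
\[
 y=\mathrm i+\frac{\lambda^2\zeta}{2\mathrm i},\qquad u=\lambda v,\qquad \eps=\frac{\lambda^3}{2\mathrm i}.
\]
Then $q=\lambda^2\zeta+O(\lambda^4)$ and $D=\lambda(D_o+O(\lambda^2))$, where $D_o:=\partial_\zeta+(v^2-\zeta)\partial_v-d\,v$. Furthermore, $P=\lambda^\nu(H(\zeta,v)+O(\lambda))$ for a polynomial $H$. Here $H\ne0$: the coefficient of $\zeta^iv^j$ in $H$ is a nonzero multiple of $\alpha_0+\mathrm i\alpha_1$, where $\alpha_b$ is the \emph{real} coefficient in $P$ of the monomial $\eps^ly^bq^iu^j$ of weight $\nu$. Entry $(i,j)$ of our determinant now carries the factor $\lambda^{\nu+i-j}$, so
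\begin{equation}\label{W1}
 W \ = \ \lambda^{(d+1)\nu}\bigl(W_o(\zeta)+O(\lambda)\bigr),
\end{equation}
where $W_o$ is the determinant of the coefficients of $v^j$ in $D_o^iH$.

We claim that $W_o\ne0$. Let $V$ be the space of solutions of Airy's equation $\psi''=\zeta\psi$. For $\psi\in V$ put $H_\psi:=\psi^dH(\zeta,-\psi'/\psi)$. Then $(H_\psi)'=(D_oH)_\psi$. If $W_o=0$, then $H,D_oH,\dots,D_o^dH$ are linearly dependent over $\C(\zeta)$. All $H_\psi$ then solve one nontrivial linear differential equation of order at most $d$, so they span a space of dimension at most $d$ over $\C$.

On the other hand, $\psi\mapsto H_\psi$ is a homogeneous polynomial map of degree $d$. It is not zero, because $\psi$ and $\psi'$ can be prescribed at any point. It induces a nonzero linear map on $\mathrm{Sym}^dV$ which commutes with the differential Galois group of Airy's equation over $\C(\zeta)$. This group is $\mathrm{SL}(V)$ (Kaplansky 1957), and it acts irreducibly on $\mathrm{Sym}^dV$. Hence the linear map is injective, and the $H_\psi$ span a space of dimension $d+1$. This contradiction proves the claim. In particular, $W\ne0$.

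\emph{In the basis $(B_j)$.} The derivation $\eps\partial_y+(u^2-q)\partial_u$ maps $u-U$ to $(u+U)(u-U)$, and likewise for $\bar U$. Therefore $DB_j=\kappa_jB_j$ with
\[
 \kappa_j \ := \ jU+(d-j)\bar U \ = \ (2j-d)s+O(\eps),
\]
and
\begin{equation}\label{diagonal}
 D^iP \ = \ \sum_{j=0}^d\bigl((\eps\partial_y+\kappa_j)^ib_j\bigr)B_j .
\end{equation}
Up to a unit of $\cA[[\eps]]$, $W$ is the determinant of the elements $(\eps\partial_y+\kappa_j)^ib_j$. Thus no $b_j$ vanishes, and these elements equal $\eps^{\mu_j}\bigl((2j-d)^is^if_j+O(\eps)\bigr)$. By Vandermonde's formula,
\begin{equation}\label{W2}
 W \ = \ \eps^{\mu_0+\cdots+\mu_d}\bigl(\Omega\,f_0f_1\cdots f_d+O(\eps)\bigr)
\end{equation}
with a unit $\Omega$ of $\cA$. Comparing the powers of $\lambda$ in \eqref{W1} and \eqref{W2} gives the first inequality in \eqref{sums}. The second one holds because $\Omega f_0\cdots f_d$ is a nonzero polynomial in $y$ of degree at most $(d+1)n$. From $\bar P=P$ and $\bar B_j=B_{d-j}$ we get $\bar b_j=b_{d-j}$, so $\mu_j=\mu_{d-j}$.

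\emph{The leading coefficient.} We have $P(U)=b_0(U-\bar U)^d$, so $F=(2s)^df_0$. By \eqref{uj}, and since $y\in L(0,1)$ and $q\in L(-2,2)$, the coefficient of $\eps^\mu$ in $\eps^ly^bq^iU^j$ belongs to
\begin{equation}\label{coefficients}
 L\bigl(3\mu-(3l+2i+j),\,b+2i+j\bigr) \ \subset \ L(3\mu-\nu,n)
\end{equation}
whenever the monomial occurs in $P$. Hence $F\in L(3\mu_0-\nu,n)$, and \eqref{basis} yields \eqref{z0}.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:order}]
The term $\eps^{\mu_0}y^{z_0}$ occurs in $P(U)$. By Lemma~\ref{lem:Wronskian}, the order of $P(U)$ is therefore at most
\begin{equation}\label{seven}
 7\mu_0+2(n-\nu),\qquad\text{where}\quad 6\mu_0\le(d+1)\nu\quad\text{and}\quad 0\le\nu\le n .
\end{equation}
This is at most $2n+\bigl(7(d+1)/6-2\bigr)\nu\le7(d+1)n/6$. If $d=2$, then $2\mu_0\le\nu\le n$, and \eqref{seven} is at most $2n+3\mu_0\le2n+3\lfloor n/2\rfloor$. If $d=1$, then $P_0(s)\ne0$, because $s$ is not a rational function of $y$. So $\mu_0=0$, and \eqref{seven} is at most $2n$.
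\end{proof}

\subsection{Arbitrary dependence on $k$}

The coefficients in Lemma~\ref{lem:order} are power series in $\eps$, while those in Theorem~\ref{thm:lower} are arbitrary functions of $k$. Linear algebra closes this gap. A suitable normalization also accounts for the rounding of $E^o$ to an even number.

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
Write $E=E(n,d)$ and $\delta:=\eps^2$. For $i+j\le n$ and $j\le d$ let
\[
 M_{ij}(t,u) \ := \ \delta^{\lfloor i/2\rfloor}t^iu^j \ = \ \begin{cases} y^iu^j&\text{if $i$ is even},\\ \eps^{-1}y^iu^j&\text{if $i$ is odd}.\end{cases}
\]
Consider $Q=\sum\alpha_{ij}(\delta)M_{ij}$ with real polynomials $\alpha_{ij}$ which do not all vanish at $\delta=0$. If $\alpha_{ij}(0)\ne0$ for some odd $i$, then $\eps Q$ is a reduced element of $\cP(n,d)$. Otherwise $Q$ itself is one. In both cases Lemma~\ref{lem:order} shows that the lowest power of $\eps$ in $Q(t,U)$ has exponent at most $E^o(n,d)$. Since $Q(t,U)\in\R[t][[\delta]]$, this exponent is even. Thus
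\begin{equation}\label{notdivisible}
 Q(t,U)\ \text{is not divisible by}\ \delta^{E/2+1}.
\end{equation}

Truncate each series $M_{ij}(t,U)$ after the term $\delta^{E/2}$, and list the coefficients of $1,t,t^2,\dots$ in a column. This gives a finite matrix $\mathbf M(\delta)$ over $\R[\delta]$. Let $\mathbf M=\mathbf A\mathbf S\mathbf B$ be its Smith normal form, with $\mathbf A,\mathbf B$ invertible over $\R[\delta]$ and $\mathbf S$ rectangular diagonal. We may apply \eqref{notdivisible} with $(\alpha_{ij})$ equal to any column of $\mathbf B^{-1}$. Hence each column of $\mathbf S$ contains a diagonal entry which is not divisible by $\delta^{E/2+1}$. It follows that $\|\mathbf M(\delta)\alpha\|\ge c_1\delta^{E/2}\|\alpha\|$ for all real vectors $\alpha$ and all small $\delta>0$, with some $c_1>0$.

By \eqref{inner}, $M_{ij}(t,u^*)$ differs from the truncated series by $O(\delta^{E/2+1})$ for $0\le t\le1$. All norms on polynomials of bounded degree are equivalent. So for some $c_2>0$, all large $k$ and all real unit vectors $\alpha$,
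\begin{equation}\label{Qlarge}
 \max_{0\le t\le1}\Bigl|\sum\alpha_{ij}M_{ij}(t,u^*)\Bigr| \ \ge \ c_2\,\eps^E .
\end{equation}

Now let $g$ be as in the theorem. Its scaled form $u$ satisfies $\sum\alpha_{ij}M_{ij}(t,u)=0$ for $0\le t\le1$, with some unit vector $\alpha$. These polynomials have a common Lipschitz constant in $u$ on $[0,1]\times[0,3]$, and $1<u^*<2$ for $t\le1$. At a maximizer in \eqref{Qlarge}, we therefore have $|u-u^*|\ge\min\{1,c_3\eps^E\}$ with some $c_3>0$. At this point Lemma~\ref{lem:weight} gives
\[
 |\rho_k(g,x)| \ \ge \ w_k(x)\,\frac{|u-u^*|}{3+|u-u^*|},
\]
and $w_k(x)\ge e^{-3}$ for large $k$.
\end{proof}

\section{Attaining the Lower Bounds}\label{sec:upper}

\subsection{Rational and quadratic terminations}

\begin{Theorem}\label{thm:upper}
Let $d\in\{1,2\}$ and $n\ge d$. For all large $k$ there are smooth terminations $g_k$ of type $(n,d)$ on $[0,\infty)$ with
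\[
 \rho_k(g_k) \ = \ O\bigl(k^{-E(n,d)}\bigr),
\]
and such that $(-1)^k\rho_k(g_k,x)$ is nonzero with a sign independent of $k$ and $x\ge0$.
\end{Theorem}

Consecutive values of $k$ thus enclose $\Phi(-x)$ from both sides at the optimal rate. Table~\ref{tab} lists the first exponents. For instance, the $11$ free coefficients of type $(4,2)$ give order $k^{-14}$, for which a rational termination of type $(n,1)$ needs $14$.

\begin{table}[h]
\[
\begin{array}{|c||c|c|c|c|c|c|c|}
\hline
 n & 2&3&4&5&6&7&8\\
\hline\hline
 N(n,1)=E(n,1) & 4&6&8&10&12&14&16\\
\hline
 N(n,2) & 5&8&11&14&17&20&23\\
 E(n,2) & 6&8&14&16&20&22&28\\
\hline
\end{array}
\]
\caption{Numbers $N$ of free coefficients and optimal exponents $E$.}\label{tab}
\end{table}

We choose $P$ so that $P(U)$ vanishes to high order at $y=0$. For $d=1$ this is essentially the two-point Pad\'e construction; see McCabe and Murphy (1976), Bryc (2002) and Avram (2013). For $d=2$, Lemma~\ref{lem:Wronskian} forces an additional factor $\eps^{\lfloor n/2\rfloor}$, which explains the gain of one sixth.

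\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
Let $m:=0$ if $d=1$ and $m:=\lfloor n/2\rfloor$ if $d=2$. Put $z:=2n+2m-1$, so that $E=E(n,d)$ is the smallest even integer with $E\ge m+z$.

\emph{Step 1: The formal polynomial.} Let $\cN$ be the set of all $P\in\cP(n,d)$ such that $y^z$ divides $P(U)$. It is defined by $z$ linear equations over $\R[[\eps]]$, and $\eps P\in\cN$ implies $P\in\cN$. Hence the real vector space $\cN_0:=\{P_0:P\in\cN\}$ has dimension at least $N(n,d)+1-z$. This number is $2$ for $d=1$ and $n-2m+1$ for $d=2$.

We call $P$ even or odd according to its behaviour under $(\eps,y)\mapsto(-\eps,-y)$. This substitution preserves $\cN$. So an even or odd element of $\cN_0$ comes from an element of $\cN$ of the same parity.

Let $P\in\cN$ be reduced. If $d=1$, then $\mu_0=0$. If $d=2$, then \eqref{z0} gives
\[
 2n+2m-1 \ \le \ z_0 \ \le \ 2n+2\mu_0-2(\nu-2\mu_0).
\]
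Since $\mu_0\le m$ and $\nu\ge2\mu_0$, this forces $\mu_0=m$ and $\nu=2m$. In both cases $P(U)=\eps^m(F+O(\eps))$ with $0\ne F\in L(m,n)$. By \eqref{basis}, $F$ is a linear combination of
\begin{equation}\label{twoF}
 ys^{-m}(s-1)^{n+m-1}\qquad\text{and}\qquad s^{-m}(s-1)^{n+m}.
\end{equation}
If $P$ is even, then $F$ has the parity of $m$, so it is a multiple of just one of these functions. With $\xi:=y/s\in[0,1)$ and $s-1\ge\xi^2s/2$, we then have
\begin{equation}\label{Fsign}
 \chi F \ \ge \ c\,\xi^{E-m}s^n\quad\text{on }[0,\infty)
\end{equation}
for some $c>0$ and some sign $\chi\in\{-1,1\}$.

\emph{Step 2: A root on the whole half-line.} We now select an even reduced $P\in\cN$. To evaluate it at $\eps=1/(2k+1)$, we discard the powers $\eps^l$ with $l\ge E$. We shall show that for large $k$ it has a smooth root $u=r(y)$ on $[0,\infty)$ with
\begin{equation}\label{factor}
 P(u^*) \ = \ \Lambda\,(u^*-r),\qquad \Lambda\ge1/2 .
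\end{equation}

Let $d=2$. For any reduced $P\in\cN$ we have $P_0(s)=0$, because $m\ge1$. So $P_0=A_0(y)(u^2-q)$ with $\deg A_0\le n-2$, and $\nu=2m$ shows that $q^{m-1}$ divides $A_0$. Counting dimensions, we find that
\[
 \cN_0 \ = \ \bigl\{\ell(y)\,q^{m-1}(u^2-q):\ \deg\ell\le n-2m\bigr\}.
\]
Choose an even $P$ with $\ell=1$. If $n$ is odd, choose also an odd $P^o\in\cN$ with $\ell=y$, and replace $P$ with the even polynomial $P+\vartheta\eps P^o$, where $\vartheta$ is a large constant. Write $P=A(u^2-q)+A_1u+A_2$ with polynomials $A,A_1,A_2$ in $y$. Then $A_1=O(\eps s^{n-1})$, $A_2=O(\eps s^n)$ and
\[
 A \ = \ O(\eps s^{n-2})+\begin{cases}s^{n-2}&\text{if $n$ is even},\\ s^{n-3}(1+\vartheta\eps y)&\text{if $n$ is odd}.\end{cases}
\]
As long as $\vartheta\eps\le1$, the implied constants do not depend on $\vartheta$, and $1+\vartheta\eps y\ge\vartheta\eps s$. Taking first $\vartheta$ and then $k$ large, we get $A\ge1/2$, $|A_1|\le As/10$ and $|A_2|\le As^2/10$. Hence $P$ has one root $r>s/2$ and one root $r^-<0$, and \eqref{factor} holds with $\Lambda=A(u^*-r^-)$.

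Let $d=1$, and write $P=A(u-r)$. The map $P_0\mapsto F=P_0(s)$ is injective, so it maps $\cN_0$ onto the span of \eqref{twoF}. Choose an even $P$ with $F=-(1-s)^n$. At $\eps=0$ its coefficient $A$ equals $\sum_{i\text{ odd}}\binom nis^{i-1}$. If $n$ is odd, this is at least $s^{n-1}$, so $A\ge1/2$ for large $k$. In this case, with $\omega:=(s-1)/(s+1)$,
\[
 r \ = \ s\,\frac{1-\omega^n}{1+\omega^n}+O(\eps s) \ \ge \ 1+O(\eps s),
\]
whence $y+r\ge1/2$. If $n$ is even, then $\chi=-1$. Here we add $\vartheta\eps P^o$ as before, where $P^o\in\cN$ is odd with $P^o_0(s)=-y(1-s)^{n-1}$. This gives $A\ge s^{n-2}(1+\vartheta\eps y)+O(\eps s^{n-1})\ge1/2$. In both cases \eqref{factor} holds with $\Lambda=A$.

\emph{Step 3: Size and sign of the error.} All coefficients of the series $P(U)$ in $\eps$ vanish to order at least $z$ at $y=0$. By \eqref{coefficients} they are therefore $O(\xi^zs^n)$. Since $z\ge E-m-1$, Lemma~\ref{lem:WKB} yields
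\begin{equation}\label{Pu}
 P(u^*) \ = \ \eps^mF+O\bigl(\eps^{m+1}\xi^{E-m-1}s^n+\eps^Es^n\bigr)\quad\text{on }[0,\infty).
\end{equation}
Also $F=O(\xi^{E-m}s^n)$ and $\xi\le\eps t$. Together with \eqref{factor}, this shows that
\begin{equation}\label{size}
 |u^*-r| \ \le \ C\eps^E(1+t)^{E+n}.
\end{equation}
By \eqref{Fsign} and \eqref{Pu}, there is a constant $K$ such that $\chi(u^*-r)>0$ whenever $\xi\ge K\eps$. If $\xi<K\eps$ and $k$ is large, then $t\le2K$, and \eqref{size} gives $|u^*-r|<K'\eps^E$ for another constant $K'$. So the function
\[
 u \ := \ r-\chi K'\eps^E
\]
satisfies $\chi(u^*-u)>0$ on $[0,\infty)$. It is of type $(n,d)$, and \eqref{size} holds for $u$ in place of $r$. Moreover $y+u\ge1/4$ for large $k$. For $d=1$ and even $n$ this follows from $u>u^*$, and otherwise from $y+r\ge1/2$. Lemma~\ref{lem:weight}, applied to $g_k:=\sqrt a\,(y+u)$, gives both assertions.
\end{proof}

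\subsection{Higher degrees}

For $d\ge3$ we construct the root only near the origin and continue with Shenton's termination. Theorem~\ref{thm:lower} applies to such functions, so its factor $7/6$ cannot be lowered for any $d\ge3$.

\begin{Theorem}\label{thm:higher}
Let $d\ge3$, $n\ge d^2$ and $x_k:=(\log k)^2/\sqrt{k+1/2}$. For all large $k$ there are terminations $g_k<g_k^*$ which are continuous and of type $(n,d)$ on $[0,x_k]$, equal to $g_{k,1}$ on $(x_k,\infty)$, and satisfy
\[
 \rho_k(g_k) \ = \ O\bigl(k^{-7(d+1)n/6+d^3}\bigr).
\]
\end{Theorem}

\paragraph{Remark.} For $d\ge3$ we have not determined the exact exponent, nor whether a single algebraic branch on $[0,\infty)$ does equally well. All our constants depend on $n$ and $d$, so nothing is claimed about degrees which grow with $k$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:higher}]
Put $K:=d(d-1)/2$, $n':=n-K$ and $M:=(d+1)n'$. Then $K\ge d$ and $M\ge d(d+1)^2/2\ge8K$. The module $\cP(n',d)$ has rank $M-K+1$, so it contains a reduced $P$ such that $y^{M-K}$ divides $P(U)$. By Lemma~\ref{lem:Wronskian},
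\[
 M-K \ \le \ z_0 \ \le \ 6\mu_0+2(n'-\nu) \ \le \ M-(d-1)(n'-\nu).
\]
Hence $2(n'-\nu)\le d$ and $\mu_0\ge(M-K-d)/6\ge M/6-K$. So the order of $b_0$ is at least
\[
 J_0 \ := \ \mu_0+M-K \ \ge \ 7M/6-2K \ \ge \ 7K .
\]
The indices $0,1,d-1,d$ are distinct, so \eqref{sums} gives $\mu_1\le M/6-\mu_0\le K$ and $z_1\le K$. Thus the order $J_1$ of $b_1$ is at most $\mu_1+z_1\le2K$. The homogeneous part of $b_1$ of degree $J_1$ has some degree $l\le J_1-\mu_1\le K$ in $y$.

Consider $Q:=(D+d-2)^lP\in\cP(n,d)$. By \eqref{diagonal}, its coordinates are $\widetilde b_j=(\eps\partial_y+\kappa_j+d-2)^lb_j$. The operator $\eps\partial_y$ preserves total degrees, and $\kappa_1+d-2$ has no constant term. So $\widetilde b_0$ has order at least $J_0$, and the lowest homogeneous part of $\widetilde b_1$ is a nonzero multiple of $\eps^{J_1}$. Now
\[
 Q(U)=\widetilde b_0\,(U-\bar U)^d,\qquad (\partial_uQ)(U)=(\widetilde b_1+d\,\widetilde b_0)(U-\bar U)^{d-1}.
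\]
Discard the powers $\eps^j$ with $j\ge J_0$ in $Q$. Let $\eta:=\eps^{J_0-J_1-1}$, which is $o(\eps^{J_1})$. By \eqref{inner}, there is a constant $\gamma\ne0$ such that
\[
 Q(u^*)=o(\eps^{J_1}\eta),\qquad (\partial_uQ)(u)=(\gamma+o(1))\,\eps^{J_1},
\]
uniformly for $0\le t\le(\log k)^2$ and $|u-u^*|\le\eta$. For large $k$ and these $t$, the polynomial $Q$ therefore has a unique root $r$ with $|r-u^*|<\eta$, and it depends continuously on $t$.

We take $u:=r-\eta$ for $t\le(\log k)^2$ and $u:=s$ for larger $t$. Then $u<u^*$ everywhere. By Lemma~\ref{lem:weight}, the relative error is $O(\eta)$ on the first range. On the second range it is $O\bigl((1+2\eps(\log k)^2)^{-k}\bigr)$, which is smaller than any power of $1/k$. Finally,
\[
 J_0-J_1-1 \ \ge \ \tfrac76(d+1)(n-K)-4K-1 \ \ge \ \tfrac76(d+1)n-d^3,
\]
the last inequality being equivalent to $(d-1)(d-3)(5d-4)\ge0$.
\end{proof}

\section*{References}
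\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Avram, F. (2013). On D\"umbgen's exponentially modified Laplace continued fraction for Mill's ratio. arXiv:1306.2989.
\item Boyd, A.V. (1959). Inequalities for Mills' ratio. \emph{Rep.\ Statist.\ Appl.\ Res.\ Un.\ Japan.\ Sci.\ Engrs.} \textbf{6}, 44--46.
\item Bryc, W. (2002). A uniform approximation to the right normal tail integral. \emph{Appl.\ Math.\ Comput.} \textbf{127}, 365--374.
\item D\"umbgen, L. (2010). Bounding standard Gaussian tail probabilities. arXiv:1012.2063, revised December 2026.
\item Gasull, A. and Utzet, F. (2014). Approximating Mills ratio. \emph{J.\ Math.\ Anal.\ Appl.} \textbf{420}; arXiv:1307.3433.
\item Kaplansky, I. (1957). \emph{An Introduction to Differential Algebra.} Hermann.
\item Khrushchev, S. (2008). \emph{Orthogonal Polynomials and Continued Fractions: From Euler's Point of View.} Cambridge University Press.
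\item Kouba, O. (2006). Inequalities related to the error function. arXiv:math/0607694.
\item Laplace, P.S. (1805). \emph{Trait\'e de M\'ecanique C\'eleste}, Livre X.
\item Lee, C.-I.C. (1992). On Laplace continued fraction for the normal integral. \emph{Ann.\ Inst.\ Statist.\ Math.} \textbf{44}, 107--120.
\item Lorentzen, L. and Waadeland, H. (1992). \emph{Continued Fractions with Applications.} North-Holland.
\item McCabe, J.H. and Murphy, J.A. (1976). Continued fractions which correspond to power series expansions at two points. \emph{J.\ Inst.\ Math.\ Appl.} \textbf{17}, 233--247.
\item Olver, F.W.J. (1974). \emph{Asymptotics and Special Functions.} Academic Press.
\item Pellarin, F. (2019). On extremal quasi-modular forms after Kaneko and Koike. With an appendix by G.~Nebe. arXiv:1910.11668.
\item Segura, J. (2021). Uniform (very) sharp bounds for ratios of parabolic cylinder functions. \emph{Stud.\ Appl.\ Math.} \textbf{147}; arXiv:2010.11118.
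\item Segura, J. (2024). On bounds for ratios of contiguous hypergeometric functions. arXiv:2408.05573.
\item Shenton, L.R. (1954). Inequalities for the normal integral including a new continued fraction. \emph{Biometrika} \textbf{41}, 177--189.
\item Shidlovskii, A.B. (1989). \emph{Transcendental Numbers.} De Gruyter.
\end{list}

\end{document}
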